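\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,latexsym,cite}
\usepackage[margin=27mm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\st}{st}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}{\noindent Proof.}{\hspace*{\fill}$\Box$\par\medskip}

\title{\bf Explicit Starting Points for Trajectory Methods in Univariate Polynomial Optimization: Sharp Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf Ar{\i}kan, Burachik and Kaya minimize a quartic polynomial globally by following a trajectory whose starting point is a formula in real radicals of the coefficients. We determine the degrees in which such a method can exist. We consider monic polynomials of even degree, and trajectories that either never increase the objective or run through critical points of its Steklov regularization. A fixed finite list of formulas can always supply the start of a trajectory to a global minimizer if, and only if, the degree is at most 8 for rational formulas, at most 14 for real radicals, and at most 24 for complex radicals. If real roots of equations of degree up to $k\ge5$ are also available, the bound is $5k+5$. Within these bounds, the trajectory of a shifted quadratic regularization succeeds for every polynomial. The formulas are shown to exist by a compactness argument; for sextics we also write the shifts down. Beyond the bounds, every finite list fails on a nonempty open set of polynomials.}
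\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Global optimization, trajectory methods, Steklov regularization, quadratic regularization, solvability by radicals, lower bounds.}
\end{verse}

\section{Introduction}

A trajectory method for minimizing a nonconvex function first selects a starting point and then follows the solution of an ordinary differential equation (ODE). The method is at its most convenient when the starting point is given by a formula. Ar{\i}kan, Burachik and Kaya~\cite{ABK} found such a formula for the quartic $f(x)=x^4+a_2x^2+a_1x+a_0$, with $a_2<0$ and $a_1\ne0$. They use the Steklov function
\begin{equation}\label{steklov}
\mu(x,t):=\frac1{2t}\int_{x-t}^{x+t}f(y)\,dy\,,
\end{equation}
and prove in \cite[Theorem~3]{ABK} that the curve $\mu_x(x,t)=0$, followed from
\begin{equation}\label{start}
t_0=\sqrt{-a_2/2}\,,\qquad x_0=-\sqrt[3]{a_1/4}
\end{equation}
down to $t=0$, ends at the global minimizer. In higher degrees they compute the starting point numerically, and their experiments record failures from degree six onwards.

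We ask how high the degree can be if a method of this kind is to exist at all. The Abel--Ruffini theorem does not decide the question, since the formula need not solve $f'(x)=0$. It only has to produce a point from which the trajectory arrives at the right local minimizer.

We allow a finite list of formulas, depending only on the degree and evaluated in exact arithmetic. We also allow two kinds of trajectories: the Steklov trajectories, and all paths along which $f$ does not increase. Table~\ref{tab} gives the answer for monic polynomials of even degree.

\begin{table}[ht]
\centering
\begin{tabular}{clc}
Level $k$ & Operations in the formulas & Largest degree $N(k)$\\ \hline
1 & arithmetic & 8\\
2 & arithmetic and real radicals & 14\\
4 & arithmetic and complex radicals & 24\\
$k\ge5$ & those of level 4, and real roots in degree $\le k$ & $2\lfloor 5(k+1)/2\rfloor$
\end{tabular}
\caption{\sf The largest even degree for which explicit starting points exist.}
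\label{tab}
\end{table}

Theorem~\ref{thm:upper} states that, up to degree $N(k)$, there is a list with which Algorithm~\ref{algo} below finds a global minimizer of every polynomial. This algorithm uses a quadratic regularization with a suitably shifted centre, rather than the Steklov regularization. The proof establishes that the list exists and gives no bound on its size. Theorem~\ref{thm:lower} states that, in every larger even degree, each list fails on a nonempty open set, for both kinds of trajectories at once. Thus the real radicals used in \eqref{start} can be made to work in degree 14, and cannot in degree 16.

The quadratic regularization centred at the origin underlies the backward differential flow of Zhu, Zhao and Liu~\cite{ZZL}. It was shown in \cite{ABK15} that this flow can miss the global minimizer of a quartic, and its dependence on shifts is pointed out in \cite[Section~5]{ABK}. Burachik and Kaya~\cite{BK} extend the Steklov method to multivariate quartics, where it can fail. Wang~\cite{Wang} studies the analogous method for the heat kernel, and also gives an explicitly started Newton method for univariate quartics. We know of no earlier guarantee for explicitly started trajectories of the above kinds beyond degree four, and of no earlier bound on the degree. For Newton's iteration in the complex plane the situation is different: Hubbard, Schleicher and Sutherland~\cite{HSS} construct, in every degree, a finite set of starting points that finds all roots of all suitably normalized polynomials. Approximation of a root of a quintic by radicals is studied in \cite{MY}.

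The factor 5 in Table~\ref{tab} arises as follows. A cluster of critical points may be too tight for any formula to land inside it. If the cluster consists of two minimizers and one maximizer, as for a quartic, then either minimizer can still be reached from outside. It takes five critical points to hide a minimizer. Moreover, a cluster which formulas of level $k\ge2$ cannot enter behaves like a root of an irreducible equation of degree at least $k+1$: it has to be accompanied by its conjugates. So $f'$ must have degree at least $5(k+1)$. Rational formulas meet a second obstacle, which is that they cannot produce every scale.

The tools that make this precise are classical. That an ordered field need not be dense in its real closure is well known in real algebraic geometry~\cite{BPR}. Lemma~\ref{lem:count} is a form of a standard fact about key polynomials, which go back to MacLane~\cite{MacLane}; we include its short proof. Lemma~\ref{lem:trap} uses the backtracking familiar from the mountain climbing problem~\cite{GPY}.

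Section~\ref{sec:formulas} defines formulas and trajectories. Section~\ref{sec:method} presents Algorithm~\ref{algo} and treats quartics and sextics directly. Section~\ref{sec:upper} proves that explicit starting points exist up to degree $N(k)$, and Section~\ref{sec:lower} proves that they do not exist beyond it.

\section{Explicit Starting Points}\label{sec:formulas}

Throughout, $n\ge2$ is even and
\[
f(x)=x^n+a_{n-1}x^{n-1}+\dots+a_0\,.
\]
We identify $f$ with its coefficient vector in $\dR^n$. Consider the following operations on real numbers, in which $m$ and $j$ are fixed positive integers.
\begin{itemize}
\item[(O1)] Addition, subtraction, multiplication and division.
\item[(O2)] Taking the real $m$th root (the nonnegative one if $m$ is even).
\item[(O3)] Given $u$ and $v$, taking the real or imaginary part of the principal $m$th root of $u+iv$.
\item[(O4)] Given the coefficients of a monic polynomial of degree at most $k$, taking its $j$th smallest real root.
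\end{itemize}

\begin{definition}\rm
A {\em formula} $\Phi$ is a finite sequence of operations, each applied to coefficients of $f$, fixed real constants or earlier results. The last result is the value $\Phi(f)$, which is undefined if some operation cannot be carried out. A formula is of {\em level}~1 if it uses only (O1), of level~2 if it uses only (O1)--(O2), of level~4 if it uses only (O1)--(O3), and of level $k\ge5$ if it uses only (O1)--(O4).
\end{definition}

From now on $k\in\{1,2,4,5,6,\dots\}$, and $N(k)$ is as in Table~\ref{tab}. Note that $N(k)\le5k+5$ for every $k$.

Each operation has a semialgebraic graph defined over $\dQ$, so it makes sense in any real closed field. A subfield $K$ of such a field is {\em closed at level} $k$ if the operations of that level do not lead out of $K$. The levels are numbered so that, in this case,
\begin{equation}\label{closed}
\mbox{$K$ contains every real root of every nonzero polynomial in $K[x]$ of degree at most $k$.}
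\end{equation}
For $k=2$ this is the quadratic formula. For $k=4$ it follows from the formulas of Cardano and Ferrari, applied in $K(i)$.

By \eqref{steklov}, the equation $\mu_x(x,t)=0$ is equivalent to $f(x-t)=f(x+t)$.

\begin{definition}\label{def:leads}\rm
A point $x_0$ {\em leads to} $x^*$ if there are $t_0>0$ and a continuous function $x:[0,t_0]\to\dR$, with $x(t_0)=x_0$ and $x(0)=x^*$, satisfying at least one of the following conditions.
\begin{itemize}
\item[(D)] The value $f(x(t))$ does not increase as $t$ decreases.
\item[(S)] $\mu_x(x(t),t)=0$ for all $t\in(0,t_0]$.
\end{itemize}
\end{definition}

\begin{remark}\rm
Condition (D) covers the gradient flow and the trajectories of the next section. Condition (S) covers the trajectories of \cite[Algorithms~1 and~2]{ABK}. It does not require $t_0$ to be explicit or $\mu(\cdot,t_0)$ to be convex.
\end{remark}

\section{A Trajectory Method Using Shifted Quadratic Regularization}\label{sec:method}

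\subsection{An algorithm for global minimization}

For a {\em centre} $c\in\dR$, let
\[
\varphi(x,t):=f(x)+\frac t2\,(x-c)^2\,.
\]
Differentiating $\varphi_x(x(t),t)=0$ with respect to $t$ gives the initial value problem
\begin{equation}\label{ivp}
\dot x(t)=-\frac{x(t)-c}{f''(x(t))+t}\,,\quad t\in(0,t_0]\,,\qquad x(t_0)=x_0\,.
\end{equation}
For $c=0$ this is the flow of \cite{ZZL}, in the form given in \cite[Algorithm~3]{ABK}.

\begin{definition}\rm
The centre $c$ is {\em good} for $f$ if it is a global minimizer, or if $f'(c)\ne0$ and there is a global minimizer $x^*$ such that
\begin{equation}\label{good}
f''(x)+\frac{f'(x)}{c-x}>0\quad\mbox{for all $x$ strictly between $c$ and $x^*$.}
\end{equation}
A triple $(c,x_0,t_0)$ is {\em admissible} for $f$ if $c$ is good, $t_0>0$, $\varphi_{xx}(\cdot,t_0)>0$ everywhere, and $\varphi_x(x_0,t_0)=0$.
\end{definition}

\begin{lemma}[Convergence]\label{lem:conv}
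Let $(c,x_0,t_0)$ be admissible. Then \eqref{ivp} has a unique solution on $(0,t_0]$, and the denominator is positive along it. As $t$ decreases to $0$, the value $f(x(t))$ does not increase and $x(t)$ tends to a global minimizer.
\end{lemma}
\begin{proof}
Note that $x_0$ is the only zero of $\varphi_x(\cdot,t_0)$. If $c$ is a global minimizer, then $x_0=c$ and $f''(c)+t>0$, and the constant function solves \eqref{ivp}.

Otherwise we may assume by symmetry that $c<x^*$. Put
\begin{equation}\label{tau}
\tau(x):=\frac{f'(x)}{c-x}\,,\qquad\mbox{so that}\qquad \tau'(x)=-\frac{f''(x)+\tau(x)}{x-c}\,.
\end{equation}
By \eqref{good}, $\tau'<0$ on $(c,x^*)$. Since $\tau(x^*)=0$ and $f'(c)\neq0$, the function $\tau$ maps $(c,x^*)$ onto $(0,\infty)$. Its inverse $x(\cdot)$ satisfies $\varphi_x(x(t),t)=0$, whence $x(t_0)=x_0$. By \eqref{tau} it solves the ODE, with a positive denominator. It increases to $x^*$ as $t$ decreases to $0$, and $f'=(c-x)\,\tau<0$ on $(c,x^*)$.

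In both cases uniqueness follows from the Picard--Lindel\"of theorem.
\end{proof}

The following algorithm depends on a finite list of triples of formulas, which is fixed in advance for the given degree.

\begin{algorithm}\label{algo}\
\begin{description}
\item[Step 1] Select from the list a triple that is admissible for $f$, and evaluate it to get $(c,x_0,t_0)$.
\item[Step 2] Integrate \eqref{ivp} from $t_0$ down to $0$.
\item[Step 3] Return $\lim_{t\to0^+}x(t)$.
\end{description}
\end{algorithm}

By Lemma~\ref{lem:conv}, the only issue is whether there is a list for which Step~1 can always be carried out.

\subsection{Good centres}

Let $x^*$ be a global minimizer. The Taylor expansion at $x^*$ shows that $f''>0$ on a punctured neighbourhood of $x^*$. Let $u<x^*<w$ be the nearest zeros of $f''$ on the two sides of $x^*$, with $u=-\infty$ or $w=+\infty$ if there is no such zero. We call the closed interval between $u$ and $w$ the {\em well} of $x^*$.

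\begin{lemma}[Tests for a Good Centre]\label{lem:tests}\
\begin{itemize}
\item[(a)] Every point of the well of $x^*$ is a good centre.
\item[(b)] If $c<u$, $f'(c)<0$ and $f'''>0$ on $(c,u)$, then $c$ is a good centre.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In the well, $f'(x)$ has the sign of $x-x^*$. So, if $c\neq x^*$, then $f'(c)\ne0$ and both terms in \eqref{good} are positive.

(b) We must show that $g(x):=(x-c)f''(x)-f'(x)$ is positive on $(c,x^*)$. On $(c,u]$ this follows from $g(c)>0$ and $g'(x)=(x-c)f'''(x)$. On $(u,x^*)$ it follows from $f''>0>f'$.
\end{proof}

\begin{remark}\rm
For a depressed quartic with $a_1\ne0$, the centre $c=0$ is good. Indeed, the left-hand side of \eqref{good} equals $8x^2-a_1/x$. Also $x^*$ has the sign of $-a_1$, as in \cite[Lemma~4]{ABK}, because $f(x)-f(-x)=2a_1x$.
\end{remark}

For sextics, five candidates and one square root are enough.

\begin{proposition}[Sextic Polynomials]\label{prop:sextic}
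Let $f(x)=x^6+a_4x^4+a_3x^3+a_2x^2+a_1x+a_0$ and $B:=1+\max_j|a_j|$. At least one of the numbers
\[
0\,,\qquad\pm B\,,\qquad\frac{-9a_3\pm\sqrt{81a_3^2-192\,a_2a_4}}{24\,a_4}
\]
is defined, real, and a good centre for $f$.
\end{proposition}
\begin{proof}
Cauchy's bound for the roots of $f'$ gives $|x^*|<B$. So an unbounded well contains $B$ or $-B$. Suppose that the well $[u,w]$ is bounded. By Rolle's theorem and $f'''(u)\ge0\ge f'''(w)$, the cubic $f'''$ has roots $z_1\le u<z_2<w\le z_3$. Hence $f''$ increases strictly on $[z_1,z_2]$ and decreases strictly on $[z_2,z_3]$, and the well is the part of $[z_1,z_3]$ on which $f''\ge0$. The polynomial
\[
S(x):=f''(x)-\tfrac14\,x\,f'''(x)=\tfrac12\,(12a_4x^2+9a_3x+4a_2)
\]
agrees with $f''$ at $z_1,z_2,z_3$. It is therefore a concave quadratic, with roots $s_1\in[z_1,z_2)$ and $s_2\in(z_2,z_3]$. If $s_1\ge0$, then $f''(s_1)=s_1f'''(s_1)/4\ge0$. If $s_2\le0$, then likewise $f''(s_2)\ge0$. If $s_1<0<s_2$, then $f''(0)=S(0)>0$. So the well contains $s_1$, $s_2$ or $0$, and Lemma~\ref{lem:tests}(a) applies.
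\end{proof}

\section{Polynomials of Degree at Most $N(k)$}\label{sec:upper}

If no finite list works in some degree, there is a sequence of polynomials defeating longer and longer lists. We treat such a sequence as a single polynomial over a field with infinitesimals.

Let $\sR$ be the ultrapower of $\dR$ with respect to a nonprincipal ultrafilter on the positive integers, and let $\sC:=\sR(i)$. By {\L}o\'s's theorem, a first-order statement about elements of $\sR$ holds exactly when it holds for their representing sequences on a set of indices in the ultrafilter~\cite{Goldblatt}. In particular, $\sR$ is real closed. For fixed $n$, the existence of a global minimizer and its well, Lemma~\ref{lem:tests}, the mapping property of $\tau$ and the mean value theorem for polynomials all hold over $\sR$.

For $z,z'\in\sC$, write $z\preceq z'$ if $|z|\le m|z'|$ for some positive integer $m$, and $z\prec z'$ if $m|z|<|z'|$ for all positive integers $m$. Write $z\asymp z'$ if $z\preceq z'\preceq z$. An element $z\preceq1$ is {\em finite}. It differs by an infinitesimal from a unique complex number $\st z$.

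We also use the following consequence of Cauchy's bound, applied to $z$ and to $1/z$. For any subfield $K$ of $\sR$,
\begin{equation}\label{cauchy}
\mbox{if $z>0$ is algebraic over $K$, then $\kappa<z<\kappa'$ for some positive $\kappa,\kappa'\in K$.}
\end{equation}

\subsection{Clusters of roots}

Given $\alpha,\lambda\in\sR$ with $\lambda>0$, define the {\em disc}
\[
D=D(\alpha,\lambda):=\{z\in\sC\::\:z-\alpha\preceq\lambda\}\,,
\]
and put $\wh z:=\st((z-\alpha)/\lambda)$ for $z\in D$. The disc is invariant under complex conjugation, and it does not change if $\alpha$ is replaced by another point of $D\cap\sR$. For a nonzero $g\in\sR[x]$, let $M(g)$ be the largest modulus of a coefficient of $g(\alpha+\lambda y)$, regarded as a polynomial in $y$. The {\em reduction} of $g$ is the nonzero real polynomial
\[
\wh g(y):=\st\big(g(\alpha+\lambda y)/M(g)\big)\,,
\]
where $\st$ acts on the coefficients. Roots are always counted with multiplicity.

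\begin{lemma}[Reduction]\label{lem:red}\
\begin{itemize}
\item[(a)] The roots of $\wh g$ are the numbers $\wh z$, where $z$ runs over the roots of $g$ in $D$. In particular, $g$ has exactly $\deg\wh g$ roots in $D$.
\item[(b)] If $\wh g$ is not constant, then the reduction of $g'$ is a positive multiple of $(\wh g)'$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to a constant, $g(\alpha+\lambda y)$ is the product of the factors $y-\zeta$, where $\zeta=(z-\alpha)/\lambda$ and $g(z)=0$. When $\zeta$ is not finite, replace the factor by $1-y/\zeta$, whose standard part is $1$. The new product has finite coefficients, and its standard part is $\prod_{z\in D}(y-\wh z)$. It is proportional to $g(\alpha+\lambda y)/M(g)$, so the two nonzero standard parts are proportional. This proves (a). Part (b) holds because $\st$ commutes with differentiation in $y$.
\end{proof}

\begin{lemma}[Size of a Cluster]\label{lem:count}
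Let $K\subset\sR$ be closed at level $k$, and suppose that $D\cap K=\emptyset$. Then a nonzero $g\in K[x]$ has at most $(\deg g)/(k+1)$ roots in $D$.
\end{lemma}
\begin{proof}
We may assume that $g$ has a root in $D$. Among the nonzero polynomials in $K[x]$ with a root in $D$, let $Q$ have the least degree $d$. Then $Q$ has exactly one root in $D$, since otherwise $Q'$ would have one by Lemma~\ref{lem:red}. This root is real by conjugation symmetry, and it is not in $K$. Hence $d\ge k+1$ by \eqref{closed}.

Repeated division by $Q$ gives
\[
g=\sum_{j=0}^s g_jQ^j\,,\qquad g_j\in K[x]\,,\quad\deg g_j<d\,,\quad s=\lfloor(\deg g)/d\rfloor\,.
\]
Discard the zero terms. The remaining $g_j$ have no roots in $D$, so the reduction $h_j$ of $g_jQ^j$ has degree exactly $j$. With $M_j:=M(g_jQ^j)$ and $M:=\max_jM_j$, we get
\[
\st\big(g(\alpha+\lambda y)/M\big)=\sum_j\st(M_j/M)\,h_j(y)\,.
\]
The right-hand side is a nontrivial linear combination of polynomials of distinct degrees. It is thus nonzero and proportional to $\wh g$, and $\deg\wh g\le s$.
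\end{proof}

The next lemma compares $\lambda$ with the scales present in a subfield $K$. It is stated in terms of the subgroup
\[
E:=\{m\in\dZ\::\:\lambda^m\asymp\kappa\mbox{ for some }\kappa\in K\}
\]
of $\dZ$.

\begin{lemma}[Scales]\label{lem:scale}\
\begin{itemize}
\item[(a)] Let $\alpha\in K$ and $0\ne g\in K[x]$. If $y^j$ and $y^l$ both occur in $\wh g$, then $j-l\in E$.
\item[(b)] If $K$ is closed at a level $k\ge2$ and $\lambda$ is algebraic over $K$, then $1\in E$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $g(\alpha+x)=\sum b_jx^j$, with $b_j\in K$. Then $b_j\lambda^j\asymp M(g)\asymp b_l\lambda^l$.

(b) Take $\alpha=0$ and a nonzero $g\in K[x]$ with $g(\lambda)=0$. Since $\wh g(1)=0$, at least two monomials occur in $\wh g$. By (a), $\lambda^m\asymp\kappa$ for some $m\ge1$ and $\kappa\in K$. So $\lambda\asymp|\kappa|^{1/m}\in K$.
\end{proof}

\subsection{Existence of the formulas}

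\begin{proposition}[A Good Centre in Every Closed Field]\label{prop:centre}
Let $K\subset\sR$ be closed at level $k$, and let $f\in K[x]$ be monic, of even degree $n\le N(k)$. Then $K$ contains a good centre for $f$.
\end{proposition}
\begin{proof}
Suppose that it does not, and let $x^*\in\sR$ be a global minimizer. By Lemma~\ref{lem:tests}(a), the well of $x^*$ does not meet $K$. Since $x^*$ is algebraic over $K$, \eqref{cauchy} shows that the well has two end points $u,w\in\sR$. Thus
\begin{equation}\label{gap}
[u,w]\cap K=\emptyset\,.
\end{equation}
Put $\lambda:=w-u$, which is algebraic over $K$, and $D:=D(x^*,\lambda)$. Choose the centre $\alpha$ of $D$ in $K$ if $D$ meets $K$, and take $\alpha=x^*$ otherwise. Let $F$ be the reduction of $f-f(x^*)$.

\medskip\noindent{\sc Step 1:} {\em The derivative $f'$ has at least five roots in $D$.}
The polynomial $F$ is nonzero, is nonnegative on $\dR$, and has a root. So its degree is even and at least two, and its leading coefficient is positive. By Lemma~\ref{lem:red}(b), $F'$ and $F''$ are positive multiples of the reductions of $f'$ and $f''$. Therefore
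\begin{equation}\label{Fpp}
F''(\wh u)=F''(\wh w)=0\,,\qquad F''\ge0\ \mbox{ on }[\wh u,\wh w]\,,\qquad\wh w-\wh u=1\,.
\end{equation}
A quadratic with positive leading coefficient is negative between its roots. Hence $F''$, whose degree is even, has degree at least four. The claim follows from Lemma~\ref{lem:red}(a).

\medskip\noindent{\sc Step 2:} {\em We have $\alpha\in K$, $1\notin E$ and $k=1$.}
If $D\cap K=\emptyset$, then Step~1 and Lemma~\ref{lem:count} give $n-1\ge5(k+1)$, contrary to $n\le N(k)$. So $\alpha\in K$. Suppose that $\lambda\asymp\kappa\in K$. For the points $z=\alpha+q\kappa\in K$, with $q\in\dQ$, the numbers $\wh z$ are dense in $\dR$. One of them lies in $(\wh u,\wh w)$, contrary to \eqref{gap}. Thus $1\notin E$, and Lemma~\ref{lem:scale}(b) forces $k=1$.

This proves the proposition for $k\ge2$. In the remaining steps $k=1$ and $n\le8$. After a translation by $\alpha$ and possibly a reflection, we may assume that $\alpha=0<u$. Then $u\preceq\lambda<w$, and
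\begin{equation}\label{left}
\kappa\in K\,,\ \ \kappa\preceq\lambda\quad\Longrightarrow\quad\kappa<u\,.
\end{equation}
Indeed, $1\notin E$ gives $\kappa\prec\lambda$, so $\kappa<w$, and \eqref{gap} applies.

\medskip\noindent{\sc Step 3:} {\em There is $c_1\in K$ such that $0\le c_1<u$ and $f'''>0$ on $(c_1,u]$.}
The polynomial $F'''$ is a positive multiple of the reduction of $f'''$, and its degree is 3 or 5. By \eqref{Fpp} it has a root $y_1\in(\wh u,\wh w)$. Since $F'''(\wh w)\le0$, it also has a root $y_2\ge\wh w$. Both roots are positive, so at least three monomials occur in $F'''$, by Descartes' rule of signs.

By Lemma~\ref{lem:scale}(a), the differences of their exponents lie in the proper subgroup $E$. No two exponents are consecutive, which leaves the sets $\{0,2,5\}$, $\{0,3,5\}$ and $\{1,3,5\}$. The first two would give $2,3\in E$. Hence $n=8$ and $F'''$ is a positive multiple of
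\[
y\,(y^2-y_1^2)\,(y^2-y_2^2)\,.
\]
By Lemma~\ref{lem:red}(a) and conjugation symmetry, $f'''$ has five simple real roots. The middle one, $z$, satisfies $z\prec\lambda$. The next one exceeds $u$, because $y_1>\wh u$, and $f'''>0$ between these two roots.

Write $f'''(x)=\sum b_jx^j$. The form of $F'''$ shows that $b_0\prec b_1\lambda$, and that $b_j\lambda^j\preceq b_1\lambda$ for all $j$. As $z\prec\lambda$, the equation $f'''(z)=0$ reads $b_0+b_1z\,(1+\eta)=0$, with $\eta$ infinitesimal. So $|z|\le c_1:=2|b_0/b_1|\in K$. Finally, $c_1<u$ by \eqref{left}.

\medskip\noindent{\sc Step 4:} {\em There is $c\in K\cap(c_1,u)$ with $f'(c)<0$.}
On $[c_1,u]$, the function $f''$ increases from $-A$ to $0$, where $A:=-f''(c_1)$ is a positive element of $K$. Hence
\[
0>f'(u)\ge f'(c_1)-A\,(u-c_1)\,.
\]
By this inequality and \eqref{cauchy}, there is a positive $s\in K$ with $f'(c_1)/A\le s<u-c_1$. Now \eqref{left} gives $c_1+ms<u$ for every positive integer $m$. In other words, $s\prec u-c_1$.

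The polynomial $y\mapsto-f''(c_1+(u-c_1)y)/A$ takes values in $[0,1]$ on $[0,1]$. Interpolation at seven rational nodes shows that its coefficients are finite. It equals 1 at $y=0$, so it exceeds $1/2$ at every infinitesimal $y$. Thus $f''<-A/2$ on $[c_1,c]$, where $c:=c_1+2s\in K$. It follows that $f'(c)<f'(c_1)-As\le0$.

\medskip
By Steps 3 and 4 and Lemma~\ref{lem:tests}(b), $c$ is a good centre in $K$, a contradiction.
\end{proof}

\begin{theorem}[Explicit Starts up to Degree $N(k)$]\label{thm:upper}
Let $n\le N(k)$ be even. There is a finite list of triples of formulas of level $k$, with rational constants, such that for every monic real polynomial $f$ of degree $n$ at least one triple is defined and admissible. Such a triple can be selected from the signs of finitely many fixed integer polynomials in $a_0,\dots,a_{n-1}$. With this list, Algorithm~\ref{algo} returns a global minimizer of every such $f$.
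\end{theorem}
\begin{proof}
There are countably many triples of formulas of level $k$ with rational constants. Enumerate them, and suppose that no finite list suffices. Then, for each $j$, there is a monic $f_j$ of degree $n$ for which none of the first $j$ triples is defined and admissible. The sequence $(f_j)$ defines a monic polynomial $f\in\sR[x]$. Let $K$ be the set of values at $f$ of all formulas of level $k$ with rational constants. This is a field which is closed at level $k$ and contains the coefficients of $f$. By Proposition~\ref{prop:centre}, it contains a good centre $c$.

We complete $c$ to an admissible triple in $K^3$. The minimum of $f''$ is algebraic over $K$, so there is a positive $T\in K$ such that $f''+T>0$ everywhere. If $c$ is a global minimizer, take $x_0=c$ and $t_0=T$. Otherwise assume by symmetry that $c<x^*$. The function $\tau$ in \eqref{tau} takes the value $T$ at some $x_1\in(c,x^*)$, and $x_1$ is algebraic over $K$. By \eqref{cauchy} there is $x_0\in K\cap(c,x_1)$. Take $t_0=\tau(x_0)>T$.

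So some triple of formulas is defined and admissible at $f$. This is a first-order property of the coefficients. By {\L}o\'s's theorem the same triple has this property at infinitely many $f_j$, a contradiction.

The set of polynomials at which a given triple is defined and admissible is first-order definable without parameters. By the Tarski--Seidenberg theorem~\cite{BPR}, it is described by signs of finitely many integer polynomials. The last assertion follows from Lemma~\ref{lem:conv}.
\end{proof}

\begin{remark}\rm
Whether a given list works in degree $n$ is decidable, by Tarski's theorem. A working list can therefore be found, in principle, by enumeration.
\end{remark}

\section{Polynomials of Degree Greater Than $N(k)$}\label{sec:lower}

We return to real polynomials. We first describe a shape of the graph which forces a successful trajectory to start close to the minimizer. We then place this shape where no formula can reach it.

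\subsection{Traps}

\begin{definition}\rm
Let $p_1<\dots<p_6$ be such that $f$ is strictly monotone on each $[p_j,p_{j+1}]$ and
\begin{equation}\label{order}
f(p_3)<f(p_1)<f(p_5)<f(p_4)<f(p_2)<f(p_6)\,.
\end{equation}
The interval $[(p_1+p_2)/2,\,p_6]$ is then a {\em trap} of the local minimizer $p_3$. We also admit mirror images: if $I$ is a trap of $-x^*$ for $f(-x)$, then $-I$ is a trap of $x^*$ for $f$.
\end{definition}

Traps are preserved by affine changes of the variable and by increasing affine changes of the values.

\begin{lemma}[Confinement]\label{lem:trap}
If $x_0$ leads to $x^*$, then $x_0$ lies in every trap of $x^*$.
\end{lemma}
\begin{proof}
By symmetry we may assume that $x^*=p_3$ and that \eqref{order} holds. Let $x(\cdot)$ be as in Definition~\ref{def:leads}.

Suppose that (D) holds. If $x_0<p_2$, consider the largest $t$ with $x(t)=p_2$. At slightly larger times $f(x(\cdot))<f(p_2)$, contrary to (D). The case $x_0>p_4$ is excluded in the same way. So $x_0\in[p_2,p_4]$.

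Suppose that (S) holds. Put $\ell(t):=x(t)-t$ and $r(t):=x(t)+t$, so that $f(\ell(t))=f(r(t))$. Let $T$ be the largest number in $(0,t_0]$ such that $\ell$ and $r$ stay in $(p_1,p_6)$ on $[0,T)$. The point $p_3$ is the only minimizer of $f$ on $[p_1,p_6]$, so neither $\ell$ nor $r$ equals $p_3$ on $(0,T]$. For small $t>0$ they lie on opposite sides of $p_3$, by strict monotonicity. Hence $\ell<p_3<r$ on $(0,T]$. In particular $f(r(T))=f(\ell(T))\le f(p_2)$, so $r(T)<p_6$.

Assume that $\ell(T)=p_1$, and let $t_1$ be the last time before $T$ at which $\ell=p_2$. On $[t_1,T]$ the point $\ell$ stays in $[p_1,p_2]$, where $f$ is increasing. By \eqref{order}, the equality $f(r(t_1))=f(p_2)$ forces $r(t_1)>p_5$, and $f(r(T))=f(p_1)$ forces $r(T)<p_4$. So there are times $t_1<t_2<t_3<T$ with $r(t_2)=p_5$ and $r(t_3)=p_4$. From $f(p_5)<f(p_4)$ we get $\ell(t_2)<\ell(t_3)$. But then
\[
2t_3=p_4-\ell(t_3)<p_5-\ell(t_2)=2t_2\,,
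\]
a contradiction. Therefore $\ell(T)>p_1$, so that $T=t_0$ and $(p_1+p_3)/2<x_0<p_6$.
\end{proof}

We use two model polynomials, depending on a rational $\varepsilon>0$:
\begin{align*}
H_6(y)&:=y^2(y+2)^2(y-1)^2+\varepsilon\,(2y^2+3y)\,,\\
H_{10}(y)&:=y^2(y^2-3)^2(y^2-4)^2+\varepsilon\,y^2(2y^2-7)\,.
\end{align*}

\begin{lemma}[Stable Traps]\label{lem:models}
One can fix $\varepsilon$ and $Y>1$ so that the following holds. Let $H$ be $H_6$ or $H_{10}$, and let $G_\delta$ be real polynomials of bounded degree whose coefficients tend to those of a positive multiple of $H$ as $\delta\to0^+$. Then, for all small $\delta>0$, $G_\delta$ has exactly $\deg H-1$ distinct critical points in $[-Y,Y]$. Each of these with the least value of $G_\delta$ has a trap contained in $[-Y,Y]$. If $H=H_{10}$, the trap is also disjoint from $(-1/Y,1/Y)$.
\end{lemma}
\begin{proof}
For $\varepsilon=0$, the critical points of $H$ are its double zeros and one maximizer between each two consecutive zeros. There are $\deg H-1$ of them, so they are simple and depend smoothly on small $\varepsilon$.

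For $H_6$ with $\varepsilon=0$, the maximum on $[-2,0]$ is at least $H_6(-1)=4$, and the maximum on $[0,1]$ is at most $9/16$. For small $\varepsilon>0$, the local minima near $-2$, $0$ and $1$ equal $2\varepsilon$, $0$ and $5\varepsilon$, up to $O(\varepsilon^2)$. So the five critical points and a large $p_6$ satisfy \eqref{order}, and $p_3$ is the only global minimizer.

For $H_{10}$ with $\varepsilon=0$, the maximum on $[0,\sqrt3]$ is at least $H_{10}(1)=36$, and the maximum on $[\sqrt3,2]$ is at most $1/4$. For small $\varepsilon>0$, the local minima near $0$, $\sqrt3$ and $2$ equal $0$, $-3\varepsilon$ and $4\varepsilon$, up to $O(\varepsilon^2)$. So the five nonnegative critical points and a large $p_6$ satisfy \eqref{order}. The global minimizers are $\pm p_3$, with traps $\pm[p_2/2,p_6]$.

Fix such an $\varepsilon$, and take $Y$ large. Since the zeros of $H'$ are simple, the critical points of $G_\delta$ in $[-Y,Y]$ correspond one-to-one to those of $H$ for small $\delta$, and converge to them. All the inequalities involved are strict, so they persist.
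\end{proof}

\begin{remark}\rm
In case (S), the proof of Lemma~\ref{lem:trap} also gives $2t_0<p_6-p_1$. Hence, for the sextic $H_6$, no Steklov trajectory started at a large $t_0$ reaches the global minimizer. This agrees with the numerical failures reported in \cite{ABK}, and it is the reason for using another regularization in Algorithm~\ref{algo}.
\end{remark}

\subsection{Points that formulas cannot approach}

\begin{lemma}[Unsolvable Roots]\label{lem:galois}
Let $k\ge2$ and $d=k+1$. Any finite set of real numbers is contained in a field $L\subset\dR$, closed at level $k$, for which some monic $P\in L[x]$ of degree $d$ has $d$ distinct real roots, none of them in $L$.
\end{lemma}
\begin{proof}
Let $L_0$ be the field generated by the given numbers. Choose real $\xi_1<\dots<\xi_d$ algebraically independent over $L_0$, and put $P(x):=\prod(x-\xi_j)$. Over the field $L_1$ generated by $L_0$ and the coefficients of $P$, the Galois group of $P$ is $S_d$. Let $L$ be the smallest subfield of $\dR$ which contains $L_1$ and is closed at level $k$.

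For $k=2$ we use the {\em casus irreducibilis} \cite[Section~8.6]{Cox}: if a cubic is irreducible over a subfield of $\dR$ and has three real roots, then no root lies in an extension of that field by real radicals.

Let $k\ge4$. Each element of $L$ lies in a finite tower $L_1\subset L_2\subset\cdots$ of subfields of $\dC$, in which every step is a Galois extension whose group is solvable or embeds in $S_k$. Indeed, for (O2) and (O3) we adjoin $i$ and split polynomials of the form $X^m-z$, and for (O4) we split a polynomial of degree at most $k$.

Let $\Gamma_j$ be the Galois group of $P$ over $L_j$. Then $\Gamma_{j+1}$ is normal in $\Gamma_j$, and $\Gamma_j/\Gamma_{j+1}$ is a quotient of the Galois group of $L_{j+1}/L_j$. Suppose that $\Gamma_j$ contains $A_d$ and $\Gamma_{j+1}$ does not. As $d\ge5$, the group $\Gamma_{j+1}$ is then trivial. So $\Gamma_j$ is solvable or has order at most $k!<d!/2$, which is impossible. Hence every $\Gamma_j$ contains $A_d$, and $P$ remains irreducible throughout the tower.
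\end{proof}

\begin{lemma}[Limits of Formulas]\label{lem:limit}
Let $L\subset\dR$ be closed at level $k$, and let $\Phi$ be a formula of level $k$ with constants in $L$. Let $g_\delta$ be monic of degree $n$, with coefficients in $L[\delta]$. Then either $\Phi(g_\delta)$ is undefined for all small $\delta>0$, or it is defined for all small $\delta>0$ and tends to an element of $L\cup\{\pm\infty\}$ as $\delta\to0^+$.
\end{lemma}
\begin{proof}
Each intermediate result is a semialgebraic function of $\delta$. For small $\delta>0$ it is therefore either undefined or, by Puiseux's theorem, the sum of a convergent real series $\sum_{j\ge j_0}z_j\delta^{j/p}$. We show by induction on the operations that all its coefficients lie in $L$. This is clear for (O1).

For (O2) and (O3), write a nonzero radicand as $b\,\delta^\gamma(1+v)$, where $b\in L(i)$ and $v$ is a series of positive order with coefficients in $L(i)$. Its $m$th roots are $\beta\,\delta^{\gamma/m}(1+v)^{1/m}$, with $\beta^m=b$, and the binomial series has rational coefficients. For (O2) everything is real and $\beta\in L$. For (O3) we have $\beta\in L(i)$, because $L(i)$ contains the principal $m$th roots of $b$ and of $-1$.

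For (O4), let the series $z$ be a root of a monic polynomial $Q$ of degree at most $k$, whose coefficients are series over $L$. Suppose that $b\,\delta^\gamma$ is the first term of $z$ with $b\notin L$, and let $z^-$ be the sum of the finitely many earlier terms. Divide $Q(z^-+\delta^\gamma X)$ by the lowest power of $\delta$ occurring in it, and let $\delta\to0^+$. The result is a nonzero polynomial in $L[X]$, of degree at most $k$, which vanishes at $b$. This contradicts \eqref{closed}.
\end{proof}

\subsection{Failure of every finite list}

\begin{theorem}[No Explicit Starts beyond Degree $N(k)$]\label{thm:lower}
Let $n>N(k)$ be even, and let $\Phi_1,\dots,\Phi_q$ be formulas of level $k$, with arbitrary real constants. There is a nonempty open set of monic polynomials $f$ of degree $n$ for which none of the defined values $\Phi_j(f)$ leads to a global minimizer of $f$.
\end{theorem}
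\begin{proof}
Let $\Sigma\subset\dR^n$ be the set of those $f$ for which every global minimizer has a trap containing none of the values $\Phi_j(f)$. By Lemma~\ref{lem:trap}, it suffices to show that $\Sigma$ has an interior point.

\medskip\noindent{\sc Step 1:} {\em Reduction to a curve.}
We shall construct monic polynomials $f_\delta$ of degree $n$, whose coefficients are polynomials in $\delta$, such that, for every $h\in\dQ[x]$ of degree less than $n$,
\begin{equation}\label{claim}
g_\delta:=f_\delta+\delta^7h\in\Sigma\qquad\mbox{for all small }\delta>0\,.
\end{equation}
This is enough. The set $\Sigma$ is semialgebraic, by the Tarski--Seidenberg theorem. If its interior were empty, some nonzero polynomial $\Delta$ on $\dR^n$ would vanish on it. We could then choose $h$ with $\Delta(f_1+h)\ne0$. So $\Delta(g_\delta)$ would be a nonzero polynomial in $\delta$, contrary to \eqref{claim}.

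\medskip\noindent{\sc Step 2:} {\em The curve for $k=1$.}
Write $n=10+2m$, and define $f_\delta$ by $f_\delta(0)=0$ and
\[
f_\delta'(x)=\frac n{10}\,(1+x^2)^m\,\delta^{9/2}\,H_{10}'\big(x/\sqrt\delta\,\big)\,.
\]
Since $H_{10}'$ is odd and of degree nine, $f_\delta$ is monic of degree $n$ and depends polynomially on $\delta$. As $\delta\to0^+$,
\[
\delta^{-5}\big[g_\delta(\sqrt\delta\,y)-g_\delta(0)\big]\longrightarrow\frac n{10}\,H_{10}(y)\,.
\]
Lemma~\ref{lem:models} yields nine real critical points of $g_\delta$. There are no others, because $g_\delta'\to n\,x^9(1+x^2)^m$, so that $2m$ roots of $g_\delta'$ are close to $\pm i$. Hence every global minimizer of $g_\delta$ has a trap on which
\begin{equation}\label{annulus}
\sqrt\delta/Y\le|x|\le Y\sqrt\delta\,.
\end{equation}
On the other hand, for small $\delta>0$, each $\Phi_j(g_\delta)$ is undefined or is a rational function of $\delta$. Such a function is either $O(\delta)$ or bounded away from zero as $\delta\to0^+$. It therefore violates \eqref{annulus} for all small $\delta$, and \eqref{claim} follows.

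\medskip\noindent{\sc Step 3:} {\em The curve for $k\ge2$.}
Let $d=k+1$, so that $n-1\ge5d$. Apply Lemma~\ref{lem:galois} to the constants of $\Phi_1,\dots,\Phi_q$ to get $L$ and $P$, and let $\xi_1<\dots<\xi_d$ be the roots of $P$. Put
\[
W(x):=\begin{cases}(1+x^2)^m&\mbox{if $d$ is odd},\\[1mm]
(x-\rho)(1+x^2)^m&\mbox{if $d$ is even},\end{cases}
\]
where $\rho\in\dQ\cap(\xi_1,\xi_2)$, and $m\ge0$ is such that $\deg W=n-1-5d$. Define $f_\delta$ by $f_\delta(0)=0$ and
\begin{equation}\label{family}
f_\delta'(x)=\frac n6\,W(x)\,\delta^5\,H_6'\big(P(x)/\delta\big)\,.
\end{equation}
Then $f_\delta$ is monic of degree $n$, with coefficients in $L[\delta]$, and $f_0'=nWP^5$. If $d$ is even, then $P(\rho)<0$, so $f_0''(\rho)<0$. Thus, for either parity, every global minimizer $\xi$ of $f_0$ is a root of $P$. Moreover, $\xi$ is a root of $f_0'$ of multiplicity exactly five, and $W(\xi)P'(\xi)>0$.

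For each such $\xi$, we have $P(\xi+\delta y/P'(\xi))/\delta\to y$ as $\delta\to0^+$. Integrating \eqref{family} then gives
\[
\delta^{-6}\left[g_\delta\!\left(\xi+\frac{\delta\,y}{P'(\xi)}\right)-g_\delta(\xi)\right]\longrightarrow\frac{n\,W(\xi)}{6\,P'(\xi)}\,H_6(y)\,.
\]
Lemma~\ref{lem:models} yields five critical points of $g_\delta$ within $O(\delta)$ of $\xi$. In view of the multiplicity, they are the only ones in a fixed neighbourhood of $\xi$.

The global minimizers of $g_\delta$ are bounded as $\delta\to0^+$, and they accumulate only at global minimizers of $f_0$. So, for small $\delta$, each of them belongs to one of these groups of five, and has the least value in its group. By Lemma~\ref{lem:models}, it has a trap lying within $O(\delta)$ of a root of $P$. No root of $P$ is in $L$. By Lemma~\ref{lem:limit}, the defined values $\Phi_j(g_\delta)$ therefore stay a fixed positive distance away from these roots. This proves \eqref{claim}.
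\end{proof}

\begin{remark}\rm
For a concrete family of degree 16, take $W=1$ and $P(x)=x^3-3x+1$ in \eqref{family}. This cubic is irreducible over $\dQ$ and has three real roots. So every formula in real radicals with rational constants fails on $f_\delta$ for all small $\delta>0$.
\end{remark}

\begin{corollary}[Sharp Degree Bound]
For even $n$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $n\le N(k)$.
\item[(ii)] Some finite computation tree, with operations of level $k$ and branching on signs, produces for every monic $f$ of degree $n$ a point that leads to a global minimizer.
\item[(iii)] Some such tree does so for a dense set of monic $f$ of degree $n$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} and Lemma~\ref{lem:conv} show that (i) implies (ii), which implies (iii). The outputs at the leaves of a finite tree form a finite list of formulas. So (iii) implies (i), by Theorem~\ref{thm:lower}.
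\end{proof}

\section{Conclusion}

The explicit start \eqref{start} has counterparts far beyond the degrees in which the equation $f'(x)=0$ can be solved by radicals. With descent and Steklov trajectories allowed, explicit starts exist exactly up to degree 8, 14 or 24, according to whether the formulas are rational, use real radicals or use complex radicals. The lower bounds concern formulas of fixed length. They do not apply to an iterative first step whose length depends on the polynomial.

Two questions remain open. The first is to find short lists in the degrees covered by Theorem~\ref{thm:upper}, as Proposition~\ref{prop:sextic} does for the centre in degree six. The second is to find the exact bounds when only Steklov trajectories are allowed and $\mu(\cdot,t_0)$ need not be convex. By Theorem~\ref{thm:lower}, those bounds cannot exceed the ones in Table~\ref{tab}.

\end{document}
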